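# Spectral Sparsification of Cardinality-Based and Submodular Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and spectral methods on hypergraphs are governed by an energy, the weighted sum of the squared Lovász extensions of the cut-costs. For the unit cut-cost, a nearly linear number of hyperedges suffices to approximate this energy. For symmetric cardinality-based cut-costs, the best known bound is $\tilde O(n\min\{r,\sqrt n\})$, where $n$ is the number of nodes and $r$ is the hyperedge size. In this work we show that the answer is controlled by the number $b$ of roles that nodes can play inside a hyperedge. Every symmetric submodular hypergraph has a spectral $\varepsilon$-sparsifier with $O(nb\,\varepsilon^{-2}\log^{16}(r/\varepsilon))$ hyperedges, and $\Omega(n\min\{b,\sqrt n\})$ can be necessary. Cardinality-based cut-costs have $b=1$, and for them we also compute a sparsifier of nearly linear size in nearly linear time. Our method recovers each cut-cost from noisy linear measurements on nested random samples of the nodes.

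## 1 Introduction

A hypergraph records interactions among groups of nodes, and the cut-cost of a hyperedge says how expensive it is to split that group in a given way [18, 24]. Three families are in common use. The unit cut-cost charges all splits equally, cardinality-based cut-costs look at the sizes of the two sides, and general submodular cut-costs can tell individual nodes apart. Fountoulakis, Li and Yang [9] found that the richer families give better clusters on several datasets.

Their Hyper-Flow Diffusion (HFD), like the hypergraph 2-Laplacian [18], sees the cut-costs only through the energy
$$Q(x)=\sum_{e\in E}\vartheta_e f_e(x)^2,$$
where $\vartheta_e$ is the weight of $e$ and $f_e$ is the Lovász extension of its cut-cost. The number of terms can be very large. The food network in [9] has about 130 nodes and over 140,000 hyperedges. A spectral sparsifier replaces $Q$ by a short reweighted sum that approximates it at every $x$.

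A central point of [9] is that the clustering guarantee of HFD does not deteriorate with the hyperedge size. We ask the same question about the number of hyperedges needed to represent $Q$. We seek sparsifiers that (i) have size linear in $n$, (ii) pay no polynomial factor for large hyperedges, and (iii) apply beyond the unit cut-cost.

Section 2 fixes notation and Section 3 presents our main tool. Section 4 gives the upper and lower bounds, and Section 5 gives the algorithm. All proofs are in the appendix.

### 1.1 Our main contributions

A cut-cost has $b$ *roles* if it depends only on how many nodes are taken from each of $b$ subsets of the hyperedge. For symmetric submodular cut-costs with $b$ roles, we prove that $O(nb\,\varepsilon^{-2}\log^{16}(r/\varepsilon))$ hyperedges suffice (Theorem 2). For cardinality-based cut-costs this lowers the worst-case exponent of $n$ from $3/2$ to $1$. For fixed $r$ and $\varepsilon$, it gives sparsifiers of size $O(n)$ for all symmetric submodular cut-costs.

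The dependence on $b$ is optimal for $b\le\sqrt n$ (Theorem 3). Together with the bound of [12], this shows that the optimal size at accuracy $1/10$ is $n\min\{b,\sqrt n\}$ up to logarithmic factors. Symmetry is also needed, since asymmetric cardinality-based cut-costs can require $\Omega(n^{4/3})$ hyperedges.

Theorem 2 is an existence result. For symmetric cardinality-based cut-costs we also give a nearly linear time algorithm, at the price of logarithmic factors in the input size (Theorem 5).

### 1.2 Previous work

Graphs have spectral sparsifiers with $O(n/\varepsilon^2)$ edges [5], and this is optimal [7]. Soma and Yoshida [23] introduced the problem for hypergraphs with the unit cut-cost. Nearly linear size was reached in [14], then improved to $O(n\varepsilon^{-2}\log n\log r)$ [13, 17] and to $O(n\varepsilon^{-2}\log n)$ [19]. Cut sparsifiers for submodular hypergraphs are studied in [12, 15]. They preserve $\sum_e\vartheta_ef_e$, which does not control $Q$.

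The closest work is by Jambulapati, Lee, Liu and Sidford [12]. They sparsify sums of squared seminorms to $\tilde O(n^{3/2}/\varepsilon^2)$ terms in general, and to $\tilde O(nr/\varepsilon^2)$ terms when each seminorm has dimension $r$. Their nearly linear bound needs a smoothness assumption that cardinality-based cut-costs can violate. Theorem 3 shows that their exponent $3/2$ is sharp even for submodular cut-costs.

We borrow several ideas. Estimating symmetric functions from nested samples comes from streaming [6, 11], and our telescoping estimator is a form of multilevel Monte Carlo [10]. We use the leverage scores of [13, 17]. To remove factors of $\log n$ we follow the volume strategy of Reis and Rothvoss [22], including their use of Milman–Pajor symmetrization [21]. That part also uses precision sampling [1, 2], matching pursuit [20], CountSketch [8] and chaining of mutual information [3]. The matroids in our lower bound are of the kind used by Balcan and Harvey [4].

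## 2 Preliminaries and Notations

**Submodular hypergraph.** A hypergraph $H$ has $n$ nodes $V$ and $m$ hyperedges $E$, possibly parallel. Each $e$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to\mathbb R_{\ge0}$ with $w_e(\emptyset)=w_e(e)=0$. Its Lovász extension is $f_e(x)=\int_{\mathbb R} w_e(\{u\in e:x_u>t\})\,dt$. The cut-cost is *symmetric* if $w_e(S)=w_e(e\setminus S)$, and then $f_e$ is a seminorm.

**Roles.** A symmetric cut-cost has roles $U_1,\dots,U_b\subseteq e$, all nonempty, if
$$w_e(S)=g(|S\cap U_1|,\dots,|S\cap U_b|)$$
and the same formula is symmetric and submodular on the disjoint union of the roles. The second condition is automatic when the roles are disjoint. We write $b$ for the largest number of roles in a hyperedge, and $r\ge2$ for an upper bound on the total size of its roles. Thus $b\le r$. For example:

- Symmetric cardinality-based cut-costs have one role.
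- The prey–predator cut-cost of [9] has two roles.
- A symmetric concave function of edge-dependent integer node weights below $2^b$ [25] has at most $b$ roles, one per binary digit.
- Every symmetric submodular cut-cost has the $|e|$ singletons as roles.

**Energy and sparsifier.** Put $N_e=\sqrt{\vartheta_e}f_e$, so that $Q=\sum_eN_e^2$. An *$\varepsilon$-sparsifier* is a choice of new nonnegative weights whose energy $Q'$ satisfies $|Q'(x)-Q(x)|\le\varepsilon Q(x)$ for all $x\in\mathbb R^V$. Its size is the number of nonzero weights.

**Order statistics.** For $z\in\mathbb R^U$, let $z^\downarrow$ be its decreasing rearrangement and $T_a(z)$ the sum of its $a$ largest entries, or of all entries if $a>|U|$. Put $D_a(z)=z^\downarr_a-z^\downarrow_{|U|+1-a}$ for $a\le|U|/2$ and $D_a(z)=0$ otherwise. Put $S_k=\sum_{a\le k}D_a$. We write $\operatorname{osc}_A(x)=\max_{u\in A}x_u-\min_{u\in A}x_u$.

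**Conventions.** The letter $C$ denotes an absolute constant that may change from line to line. For upper bounds we assume $m\ge n$ and put $R=2rm/n$.

## 3 Cut-Costs from Noisy Linear Readings

In this section we describe our main tool. Consider the cut-cost $\min\{|S|,|e\setminus S|\}$. Its Lovász extension is the $\ell_1$ distance to the median, and approximating it by a Euclidean norm loses a factor of order $\sqrt{|e|}$. However, its value depends only on the histogram of $x$ on $e$, which can be estimated from a sample.

If we sample nodes at rate $2^{-i}$, both the dimension and a suitable quadratic energy fall by a factor $2^i$. These two gains cancel the factor $4^i$ in squared error that comes from rescaling the sample. We combine coarse measurements on large samples with fine measurements on small ones.

Formally, a *channel* consists of a Euclidean seminorm $\|\cdot\|$ on $\mathbb R^V$ and, for each hyperedge $e$, at most $r$ linear functionals $\varphi$ with $|\varphi(x)|\le\|x\|$. These are the *readings* of $e$. A *scheme* consists of several channels, together with a score $\tau_e>0$ and a decoder for each $e$. The decoder receives a tolerance $\eta$ and a reported value for every reading of $e$, and returns a number.

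Reports are *separate* if those of each channel are computed only from that channel, from $x$, and from randomness independent of the scheme.

**Lemma 1.** *Suppose all cut-costs are symmetric, and let $\Lambda\ge\log_2(4r)$. There is a random scheme with at most $2\log_2^2(4r)$ channels such that, for every $x$, $e$ and $\eta>0$:*

1. *$\mathbb E\sum_e\tau_e\le Cnb\Lambda^{10}$.*
2. *In each channel, $\mathbb E\|x\|^2\le CQ(x)$.*
3. *In each channel, the readings of $e$ satisfy $\sum_\varphi\varphi(x)^2\le R^5N_e(x)^2$.*
4. *For separate reports, the following event has probability at most $\exp(-\Lambda)$: every report for $e$ is within $\eta$ of its reading $\varphi(x)$, but the decoder's output differs from $N_e(x)$ by more than $\eta\sqrt{\tau_e}$.*

## 4 Sparsifiers of Nearly Optimal Size

We now state the main result.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Every symmetric submodular hypergraph with at most $b$ roles per hyperedge has an $\varepsilon$-sparsifier of size*
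$$O\!\left(\frac{nb}{\varepsilon^2}\log^{16}\frac r\varepsilon\right).$$

The proof uses only that $N_e$ is a seminorm of $(x|_{U_1},\dots,x|_{U_b})$ that is invariant under permutations within each role. It therefore covers other norm-based hyperedge penalties too.

The main difficulty after Lemma 1 is to avoid $\log n$. We reduce sparsification to describing many vectors at once with a short code. Naming the vector to which each part of the code belongs would cost $\log n$ bits. We instead give short names to small contributions and longer names to the rare large ones.

The next theorem shows the limits of such a result.

**Theorem 3.**

*(a) For all $b$ and all $n\ge2$, some symmetric submodular hypergraph with at most $b$ roles per hyperedge needs $\Omega(n\min\{b,\sqrt n\})$ hyperedges in every $1/10$-sparsifier.*

*(b) Some hypergraph with an asymmetric cardinality-based submodular cut-cost needs $\Omega(n^{4/3})$ hyperedges in every $1/2$-sparsifier.*

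A single sparsifier serves all diffusions. Given a source vector $\Delta$, the degree vector $d$ and $\sigma>0$, the dual HFD problem [9] maximizes
$$F(x)=(\Delta-d)^Tx-\tfrac12Q(x)-\tfrac\sigma2\sum_ud_ux_u^2$$
over $x\ge0$.

**Corollary 4.** *Replace $Q$ in $F$ by the energy of an $\varepsilon$-sparsifier, $\varepsilon\le1/2$, and keep $d$ unchanged. For every $\Delta$ and $\sigma$, the new maximizer $x'$ satisfies $F(x')\ge(1-2\varepsilon)\max_{x\ge0}F(x)$.*

## 5 Sampling algorithm

For symmetric cardinality-based cut-costs, the scores of Lemma 1 come from leverage score computations on unit cut-cost hypergraphs. Algorithm 1 samples according to these scores. The decoders appear only in the analysis.

> **Algorithm 1.** Sparsification of a symmetric cardinality-based hypergraph
>
> **Initialization:** $\Lambda:=\lceil C\log(m+n)\rceil$ and $\Theta:=C\Lambda^6/\varepsilon^2$.
>
> 1. Draw $\Lambda$ independent schemes as in Appendix A.2. Let $\tau_e^*$ be the largest score of $e$.
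> 2. Keep each $e$ independently with probability $p_e:=\min\{1,\Theta\tau_e^*\}$, and give it weight $\vartheta_e/p_e$.

**Theorem 5.** *Algorithm 1 runs in time $\tilde O(n+\sum_e|e|)$. With probability at least $0.9$, it returns an $\varepsilon$-sparsifier of size $n\varepsilon^{-2}\log^{O(1)}(m+n)$.*

We have not optimized the logarithmic exponents. We leave open whether any dependence on $r$ is needed when $b=1$, and whether the bound of Theorem 2 can be attained in polynomial time.

## References

1. A. Andoni. High frequency moments via max-stability. ICASSP, 2017.
2. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
3. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
4. M.-F. Balcan, N. Harvey. Learning submodular functions. STOC, 2011.
5. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
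6. J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.
7. C. Carlson, A. Kolla, N. Srivastava, L. Trevisan. Optimal lower bounds for sketching graph cuts. SODA, 2019.
8. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
9. K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. NeurIPS, 2021.
10. M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
11. P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.
12. A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying sums of norms. FOCS, 2023.
13. A. Jambulapati, Y. Liu, A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. STOC, 2023.
14. M. Kapralov, R. Krauthgamer, J. Tardos, Y. Yoshida. Spectral hypergraph sparsifiers of nearly linear size. FOCS, 2021.
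15. Y. Kenneth, R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. ICALP, 2024.
16. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
17. J. Lee. Spectral hypergraph sparsification via chaining. STOC, 2023.
18. P. Li, O. Milenkovic. Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. ICML, 2018.
19. C. Liu, Y. Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.
20. S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process., 1993.
21. V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math., 2000.
22. V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
23. T. Soma, Y. Yoshida. Spectral sparsification of hypergraphs. SODA, 2019.
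24. N. Veldt, A. Benson, J. Kleinberg. Hypergraph cuts with general splitting functions. SIAM Review, 2022.
25. Y. Zhu, S. Segarra. Hypergraph cuts with edge-dependent vertex weights. Applied Network Science, 2022.

# Appendices

Outline:

- Appendix A constructs the scheme and proves Lemma 1.
- Appendix B proves Theorem 2 and Corollary 4.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 5.

## A Construction of the scheme

### A.1 Technical lemmas

We use the following result about the unit cut-cost.

**Lemma A.1** ([13, Theorem 6], in the form of [19, Lemma 5]). *Given subsets $A$ of an $n'$-element set with weights $c_A>0$, there are a positive semidefinite matrix $L$ and scores $\tau_A\ge0$ with $\sum_A\tau_A\le Cn'$ such that, for all $x$ and $A$,*
$$c_A\operatorname{osc}_A(x)^2\le\tau_A\,x^TLx,\qquad x^TLx\le\sum_Ac_A\operatorname{osc}_A(x)^2.$$
*Such scores can be computed with high probability in time $\tilde O(\sum_A|A|)$.*

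Fix a hyperedge $e$. A *scale* of a role $U$ is a power of two $k<2|U|$. The next lemma reduces $N_e$ to partial sums and a few linear functionals.

**Lemma A.2.** *There are numbers $\lambda_{U,k}\ge0$, one for each role and scale, and at most $b$ linear functionals $\ell_p$, such that for all $x$ and $k$,*
$$\sum_U\lambda_{U,k}^2S_k(x|_U)^2\le4N_e(x)^2,\qquad\sum_p\ell_p(x)^2\le N_e(x)^2.\tag{A.1}$$
*Suppose each $\ell_p(x)$ is known within $\epsilon_p$. Suppose also that, whenever $\lambda_{U,k}>0$, the numbers $T_a(\pm(x|_U-c_U))$ for $a\le\min\{k,|U|\}$ are known within $\epsilon_{U,k}$, where the $c_U$ are unknown constants. Then $N_e(x)$ can be determined within*
$$\sqrt b\,\Big[\Big(\sum_p\epsilon_p^2\Big)^{1/2}+12\Lambda\sum_k\Big(\sum_U\lambda_{U,k}^2\epsilon_{U,k}^2\Big)^{1/2}\Big].\tag{A.2}$$

*Proof.* View $N_e$ as a seminorm on $\bigoplus_U\mathbb R^U$, evaluated at $z=(x|_U)_U$. Let $B$ be its dual ball. It is invariant under negation and under permutations within roles.

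Take $\rho\in B$. Pair $z$ with the similarly ordered rearrangements of $\rho$ and of $-\rho$, and add. This gives
$$2N_e(x)\ge\sum_U\sum_aD_a(\rho_U)D_a(z_U)\ge\sum_U\frac{S_k(\rho_U)}kS_k(z_U),$$
where the last step is Chebyshev's sum inequality.

Define $M_k(t)=\max_{\rho\in B}\sum_U|t_U|S_k(\rho_U)/k$, summing over the roles that have scale $k$. This seminorm is invariant under sign changes, so its John ellipsoid is diagonal. Hence there are $\lambda_{U,k}\ge0$ with
$$\sum_U\lambda_{U,k}^2t_U^2\le M_k(t)^2\le b\sum_U\lambda_{U,k}^2t_U^2.$$
This proves the first part of (A.1). If $\lambda_{U,k}=0$, then every $\rho\in B$ is constant on $U$.

Let $\bar z$ be obtained by averaging $z$ within each role. Convexity gives $N_e(\bar z)\le N_e(z)$. Apply John's theorem on the space of role-constant vectors. It gives linearly independent functionals with $\sum_p\ell_p(\bar z)^2\le N_e(\bar z)^2\le b\sum_p\ell_p(\bar z)^2$. We regard them as functionals of $x$, which proves the second part of (A.1).

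Put $z^\circ=z-\bar z$. The rearrangement inequality and summation by parts give
$$N_e(x)=\max_{\rho\in B}\Big[\langle\rho,\bar z\rangle+\sum_U\sum_{a<|U|}(\rho^\downarrow_{U,a}-\rho^\downarrow_{U,a+1})T_a(z_U^\circ)\Big].$$
We substitute estimates into this formula. Replace $\bar z$ by a role-constant vector with the estimated values of the $\ell_p$. This causes at most the first error in (A.2).

For $a>|U|/2$, use $T_a(z_U^\circ)=T_{|U|-a}(-z_U^\circ)$, so that all indices are at most $|U|/2$. For either sign, the coefficients with index in $(k/2,k]$ sum to at most $D_{\lfloor k/2\rfloor+1}(\rho_U)\le2S_k(\rho_U)/k$.

Let $k_U$ be the largest scale of $U$, so $|U|\le k_U<2|U|$. The estimate of $T_{|U|}$ gives the mean of $x|_U-c_U$. Hence $T_a(\pm z_U^\circ)$ is known within $\epsilon_{U,k}+(k/|U|)\epsilon_{U,k_U}$ for $a\le k$. Also $S_k(\rho_U)/|U|\le2S_{k_U}(\rho_U)/k_U$, and there are at most $\Lambda$ scales. The remaining error is therefore at most $(4+8\Lambda)\sum_kM_k((\epsilon_{U,k})_U)$, uniformly in $\rho$. This gives (A.2). ∎

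### A.2 Proof of Lemma 1

**Construction.** Let $V_0=V$, and obtain $V_{i+1}$ by keeping each node of $V_i$ independently with probability $1/2$. Give the nodes independent uniform priorities in $[0,1]$. The *base* $w_U$ of a role is its node of least priority.

There is a channel $(k,i)$ for each power of two $k<2r$ and each $0\le i\le\log_2k$. In it, color $V_i$ independently and uniformly with $k/2^i$ colors. Consider each role $U$, of any hyperedge, such that $k$ is a scale of $U$, $\lambda_{U,k}>0$, and $w_U$ has priority at most $C\Lambda/k$. Each nonempty color class of $U\cap V_i$, together with $w_U$, forms a *part* $A$ of weight $\lambda_{U,k}^2$.

Apply Lemma A.1 to all parts of the channel, and add $n/(mr^2)$ to every $\tau_A$. Set $\|x\|^2=2^ix^TLx$. A node $u$ in the color class of $A$ gives the reading
$$\varphi(x)=\lambda_{U,k}\sqrt{2^i/\tau_A}\,(x_u-x_{w_U}).$$
Lemma A.1 shows that $|\varphi(x)|\le\|x\|$.

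One more channel, which we count as having $i=0$, holds the functionals $\ell_p$ of all hyperedges. Its seminorm is $\|x\|^2=\sum_p\ell_p(x)^2$. Let $\tau_p$ be the ordinary leverage score of $\ell_p$ plus $n/(mr^2)$, so $\sum_p\tau_p\le2n$. Its readings are $\ell_p/\sqrt{\tau_p}$.

Finally, set
$$\tau_e=\frac nm+Cb\Lambda^8\sum_{\text{channels}}2^i\,(\text{sum of the scores belonging to }e).$$

**Properties 1–3.** Channel $(k,i)$ involves at most $n2^{-i}+Cn\Lambda/k$ nodes in expectation. It has at most $mr$ parts. Multiplying its total score by $2^i$ and summing over channels gives at most $Cn\Lambda^2$ in expectation. This proves property 1.

For property 2, fix a role $U$ and let $q_u$ be the squared distance from $x_u$ to a median of $x|_U$. Then $T_k(q)\le S_k(x|_U)^2$. Let $\theta$ be the $k$-th largest entry of $q$, or $0$ if $k>|U|$. The parts of $U$ satisfy
$$\sum_A\operatorname{osc}_A(x)^2\le4\Big[\frac k{2^i}(q_{w_U}+\theta)+\sum_{u\in U\cap V_i}(q_u-\theta)_+\Big].$$
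The base is uniform in $U$, so $k\,\mathbb Eq_{w_U}\le2T_k(q)$. The right side thus has expectation at most $12\cdot2^{-i}T_k(q)$. Now (A.1) and Lemma A.1 give property 2.

By (A.1), every reading of $e$ has square at most $8r^3(m/n)N_e(x)^2$. There are at most $r$ of them in a channel, which gives property 3.

**Property 4.** Fix a role $U$, a scale $k=2^I$ with $\lambda_{U,k}>0$, and a sign. Put $z=\pm(x|_U-x_{w_U})$. We may replace every report outside the tolerance by its true value. This keeps the reports separate and changes nothing on the event in question.

Shifting the reports by their tolerances gives numbers $z_u^i$, for $u\in U\cap V_i$, with
$$z_u-\Delta_A\le z_u^i\le z_u\quad(i<I),\qquad z_u\le z_u^I\le z_u+\Delta_A.$$
Here $A$ is the part of $u$ in channel $(k,i)$, and $\Delta_A=2\eta\sqrt{\tau_A/2^i}/\lambda_{U,k}$. Put $\Gamma_i=2^i(\sum_A\Delta_A^2)^{1/2}$, summing over the parts of $U$ in that channel.

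For $u\in V_i$, let $\xi_u^i=-1$ if $u\in V_{i+1}$ and $\xi_u^i=1$ otherwise. Define
$$\hat\Psi(t)=\sum_{i<I}2^i\sum_{u\in U\cap V_i}\xi_u^i(z_u^i-t)_++k\sum_{u\in U\cap V_I}(z_u^I-t)_+.$$
With exact values, this telescopes to $\Psi(t)=\sum_{u\in U}(z_u-t)_+$. Recall that $T_a(z)=\min_t(at+\Psi(t))$.

**Claim A.1.** *Except with probability $\exp(-10\Lambda)$, for every $a\le\min\{k,|U|\}$,*
$$\Big|\inf_t\big(at+\hat\Psi(t)\big)-T_a(z)\Big|\le C\Lambda^2\sum_{i\le I}\Gamma_i.$$

*Proof.* Order $U$ by decreasing $z$, with fixed tie-breaking. This order does not depend on the scheme. Let $U^*$ be its first $\min\{k,|U|\}$ nodes, and put $X(t)=\sum_{u\in U\setminus U^*}(z_u-t)_+$.

By Chernoff and union bounds, the following hold except with probability $\exp(-11\Lambda)$.

- The base has priority at most $C\Lambda/k$. This uses $|U|>k/2$.
- Each color class at each level contains at most $C\Lambda$ nodes of $U^*$. Indeed, a node enters a given class with probability $1/k$.
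- Every initial segment $Y$ of $U\setminus U^*$ satisfies $|Y\cap V_i|\le2^{1-i}|Y|+C\Lambda$ for all $i\le I$.

For $i<I$, put $d_u(t)=(z_u-t)_+-(z_u^i-t)_+$. Then $0\le d_u(t)\le\min\{\Delta_A,(z_u-t)_+\}$. Treating $U^*$ and its complement separately,
$$4^i\sum_{u\in U\cap V_i}d_u(t)^2\le C\Lambda\Gamma_i^2+\Gamma_i\int_0^{\Gamma_i/2^i}2^i\big|\{u\in(U\setminus U^*)\cap V_i:z_u>t+y\}\big|\,dy\le C\Lambda\Gamma_i^2+2\Gamma_iX(t).$$

Since the reports are separate, the $\xi_u^i$ are independent uniform signs given channel $(k,i)$, its reports, $V_i$ and the priorities. Apply Hoeffding's inequality at the at most $2r$ points $t\in\{z_u,z_u^i\}$. Except with total probability $\exp(-11\Lambda)$, at all these points and levels,
$$\Big|2^i\sum_u\xi_u^id_u(t)\Big|\le C\sqrt{\Lambda^2\Gamma_i^2+\Lambda\Gamma_iX(t)}\le C\Lambda^2\Gamma_i+X(t)/\Lambda.$$
The signed sum and $X$ are affine between these points, and the signed sum is constant outside their range. So the final bound holds for every $t$.

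The last level is rounded upward and $I\le\Lambda$. Hence, for every $t$,
$$at+\hat\Psi(t)\ge at+\Psi(t)-X(t)-C\Lambda^2\sum_i\Gamma_i\ge T_a(z)-C\Lambda^2\sum_i\Gamma_i.$$

For the other direction, take $t=z_a^\downarrow+\Gamma_I/k$. Then $X(t)=0$ and $at+\Psi(t)\le T_a(z)+\Gamma_I$. The last level has one color, and only its nodes in $U^*$ contribute. Their total error is at most $C\Lambda\Gamma_I$. ∎

Take a union bound over roles, scales and signs. Apply Lemma A.2 with $\epsilon_{U,k}=C\Lambda^2\sum_i\Gamma_i$ and $\epsilon_p=\eta\sqrt{\tau_p}$. We have $\lambda_{U,k}^2\Gamma_i^2=4\eta^22^i\sum_A\tau_A$. By the triangle inequality and Cauchy–Schwarz over the at most $2\Lambda^2$ channels, (A.2) is at most $\eta\sqrt{\tau_e}$. ∎

## B Existence of small sparsifiers

Let $\mathcal C$ be the convex cone of vectors $v\in\mathbb R^E$ of the form $v_e=\sum_jN_e(x_j)^2$, where $(x_j)$ is a finite family. For $s$ uniform in $\{-1,1\}^E$, define the *width*
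$$W=\mathbb E\sup\{\langle s,v\rangle:v\in\mathcal C,\ v\le1\}.$$
We write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy, both in nats.

### B.1 Technical lemmas

**Lemma B.1** ([22, Theorem 7]). *For every $c>0$ there is $C_c$ with the following property. If $K\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $c^m$, then some point of $C_cK\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$.*

The next lemma shows that small width lets us discard a quarter of the hyperedges.

**Lemma B.2.** *Let $0<\delta\le1$. If $W\le\delta m$ for every positive reweighting of $H$, then $H$ has a $C\delta$-sparsifier of size at most $3m/4$.*

*Proof.* For $\alpha\in(0,1]^m$, put
$$K_\alpha=\Big\{z\ge-1:\sum_ez_e\alpha_eN_e(x)^2\ge0\ \text{for all }x\Big\},\qquad P(\alpha,z)=\{\chi:z\pm\chi\in K_\alpha\}.$$
By Brunn–Minkowski, $\log\operatorname{vol}P(\alpha,z)$ is concave in $z$. Let $\mathcal B=\{z\ge0:\|z\|_1\le2\delta m\}$. We first show that, for each $\alpha$, some $z\in\mathcal B$ has $\operatorname{vol}P(\alpha,z)\ge\exp(-6m)$.

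Let $u$ be uniform in $[-1,1]^m$, and consider the supremum of $\langle-u,v\rangle$ over the reweighted cone subject to $v\le1$. By Jensen's inequality, its expectation is at most $\delta m$. The point $v=0$ is strictly feasible. Lagrange duality therefore gives $y\ge0$ such that $u+y\in K_\alpha$ and $\|y\|_1$ equals this supremum.

Round $y$ up to multiples of $\delta$. By choosing the first feasible such vector of least norm, we obtain a measurable $y=y(u)$ with finite range and $\mathbb E\|y\|_1\le2\delta m$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Hence $\mathsf H(y)\le m(1+\log3)$.

The vector $Z=u+y$ lies in $K_\alpha$, has mean $z\in\mathcal B$, and satisfies
$$\mathsf h(Z)\ge\mathsf h(u\mid y)\ge m\log2-m(1+\log3).$$
Let $Z'$ be an independent copy and $M=(Z+Z')/2$. The coordinates of $M+1$ are nonnegative, with average mean at most $3$. So $\mathsf h(M)\le m(1+\log3)$. Since $(Z-Z')/2\in P(\alpha,M)$, concavity gives
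$$\log\operatorname{vol}P(\alpha,z)\ge\mathsf h\big(\tfrac{Z-Z'}2\,\big|\,M\big)=2\mathsf h(Z)-m\log2-\mathsf h(M)\ge-6m.$$

Now set $\alpha(z)_e=\delta/(\delta+z_e)$, and map $z\in\mathcal B$ to
$$\{z'\in\mathcal B:\operatorname{vol}P(\alpha(z),z')\ge\exp(-6m)\}.$$
These sets are nonempty and convex. The sets $P$ are uniformly bounded and are defined by closed conditions, so the map has a closed graph by the reverse Fatou lemma. Kakutani's theorem gives a fixed point $z$. Write $\alpha=\alpha(z)$.

We have $\alpha_ez_e\le\delta$ and $\alpha_e(1+z_e)\le1$. Multiplying coordinates by $\alpha$ therefore maps $P(\alpha,z)$ into
$$K=\Big\{\chi\in[-1,1]^m:\Big|\sum_e\chi_eN_e(x)^2\Big|\le\delta Q(x)\ \text{for all }x\Big\}.$$
By the AM–GM inequality, $\prod_e\alpha_e\ge3^{-m}$. Thus $\operatorname{vol}K\ge\exp(-8m)$. By Lemma B.1, after a possible change of sign, some $\chi\in CK\cap[-1,1]^m$ has at least $m/4$ coordinates equal to $-1$. Use the weights $\vartheta_e(1+\chi_e)$. ∎

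To bound the width, let $(x_j)$ be a finite family that depends on $s$ and satisfies $v_e=\sum_jN_e(x_j)^2\le1$ for all $e$. Let $\mathcal E_j$ be independent standard exponential variables. Put
$$y_j=x_j/\sqrt{\mathcal E_j},\qquad\psi(t)=\min\{1,(t-1)_+\},\qquad t_e=\psi\big(\max_jN_e(y_j)\big).$$
The next lemma gives a short description of the vector $t$.

**Lemma B.3.** *Let $\Lambda=C_0\log R$ for a large absolute constant $C_0$. Suppose $m\ge nb\Lambda^{10}$ and $1/R\le\eta\le1$. Draw the scheme of Lemma 1 independently of $s$ and the $\mathcal E_j$. There is a discrete random code of entropy at most $Cnb\Lambda^{13}/\eta^2$ that, together with the scheme, determines a vector $\hat t$ with $\mathbb E\|t-\hat t\|_2^2\le C\eta^2m$.*

*Proof.* Put $\zeta=\eta\sqrt{m/(nb\Lambda^{10})}\ge1/R$ and $Y_j=y_j/\zeta$. We first work in one channel.

Add $R^{-5}\sum_\varphi\varphi(x)^2$ to its squared seminorm, summing over all its readings. By properties 2 and 3 of Lemma 1, and since $\sum_jQ(x_j)\le m$, we then have
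$$\sum_\varphi\varphi(x)^2\le R^5\|x\|^2,\qquad\mathbb E\sum_j\|x_j/\zeta\|^2\le h:=Cm/\zeta^2.\tag{B.1}$$
Note that $n\le h\le CR^2m$. Pass to the quotient by the kernel, and identify each reading with a vector of norm at most $1$.

**Greedy decomposition.** Given $y$, start with residual $y$ and run stages $\ell\in\mathbb Z$ in decreasing order. In stage $\ell$, while some reading of the residual exceeds $2^\ell$ in absolute value, take the first such $\varphi$ and subtract $\pm2^\ell\varphi$ with the matching sign. Each step lowers the squared norm by at least $4^\ell$. The numbers $c_\ell(y)$ of steps therefore satisfy
$$\sum_\ell4^\ell c_\ell(y)\le\|y\|^2,\qquad c_\ell(2y)=c_{\ell-1}(y).$$
The density of $\mathcal E_j^{-1/2}$ at $\theta$ is at most $2\theta^{-3}$. Hence, for fixed $x$,
$$\mathbb Ec_\ell(x/\sqrt{\mathcal E_j})\le\int_1^22\theta^{-3}\sum_{i\in\mathbb Z}4^{-i}c_{\ell-i}(\theta x)\,d\theta\le2\cdot4^{-\ell}\|x\|^2.$$

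Let $w_j^\ell$ be the sum of the stage-$\ell$ steps for $Y_j$, and put $u_j^\ell=\sum_{i\ge\ell}w_j^i$. Every reading satisfies $|\varphi(Y_j-u_j^\ell)|\le2^\ell$, so $|\varphi(w_j^\ell)|\le3\cdot2^\ell$. Pairing $w_j^\ell$ with its own steps gives $\|w_j^\ell\|^2\le3\cdot4^\ell c_\ell(Y_j)$. Thus, for every $\ell\in\mathbb Z$,
$$\mathbb E\sum_jc_\ell(Y_j)\le2h4^{-\ell},\qquad\mathbb E\sum_j\|w_j^\ell\|^2\le6h.\tag{B.2}$$

**The code.** Give each $j$ an independent uniform sign $\xi_j$ and an infinite uniform name over an alphabet of size $G=\lceil R^{c_3}\rceil$, with $c_3$ chosen below. All channels use the same signs and names. Let $\pi_\ell(j)$ be the first $\ell+1$ letters of the name.

For $\ell\ge0$, label each stage-$\ell$ step by its reading, its sign times $\xi_j$, and $\pi_\ell(j)$. A reading is identified by its hyperedge and its position in that hyperedge's list. The code records how often each label occurs. It determines the vectors
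$$Z_\ell(\beta)=\sum_{j:\pi_\ell(j)=\beta}\xi_jw_j^\ell.$$

Any $M$ nonnegative integer variables with total mean at most $\mu$ have joint entropy at most $\mu(1+\log(1+M/\mu))$. Apply this with $M=2rmG^{\ell+1}$ and $\mu=2h4^{-\ell}$, and sum over $\ell\ge0$. The entropy of one channel is at most $Ch\log R$. Summing over channels gives the claimed entropy.

**Good hyperedges.** Let $J_e=\{j:N_e(y_j)>R^{-4}\}$. Then $\mathbb E|J_e|\le R^8$. By property 3, every reading of $e$ has $|\varphi(Y_j)|\le1$ for $j\notin J_e$.

Put $\theta_\ell=R^{-c_1(\ell+1)}$. Let $I_\ell(e)$ consist of $J_e$ and all $j$ such that $|\varphi(u_j^i)|>\theta_\ell$ for some reading $\varphi$ of $e$ and some $0\le i\le\ell+1$. These sets increase with $\ell$ and do not depend on the signs $\xi_j$ or the names. Call $e$ *good* if, for every $\ell\ge0$:

- $\pi_\ell$ is injective on $I_\ell(e)$;
- for each $\beta$ and each reading $\varphi$ of $e$, the indices outside $I_\ell(e)$ contribute at most $10^{-\ell}$ in absolute value to $\varphi(Z_\ell(\beta))$.

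We first bound $|I_\ell(e)|$. Let $L=\lceil\log_2(3/\theta_\ell)\rceil$. If $|\varphi(u_j^i)|>\theta_\ell$ with $0\le i\le\ell+1$, then either $|\varphi(Y_j)|>\theta_\ell/3$, or
$$|\varphi(w_j^{i'})|>\frac{\theta_\ell}{3(L+\ell+1)}\quad\text{for some }-L\le i'\le\ell.$$
Given $x_j$ and the scheme, the first event has probability at most $9\varphi(x_j/\zeta)^2/\theta_\ell^2$. For the second we use Markov's inequality. By (B.1) and (B.2),
$$\sum_e\mathbb E|I_\ell(e)|\le mR^{c_2(\ell+1)},$$
where $c_2$ depends only on $c_1$. Given $I_\ell(e)$, injectivity fails with probability at most $\min\{1,|I_\ell(e)|^2/G^{\ell+1}\}\le|I_\ell(e)|G^{-(\ell+1)/2}$.

For the second condition, fix $\varphi$ and put $\mathcal V=\sum_j\varphi(w_j^\ell)^2$. Each term outside $I_\ell(e)$ has size at most $2\theta_\ell$. Over the signs and names, the fourth moments of the contributions sum over $\beta$ to at most $4\theta_\ell^2\mathcal V+3\mathcal V^2/G^{\ell+1}$. So the failure probability is at most
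$$4\cdot10^{4\ell}\,\mathcal V\,\big(\theta_\ell^2+G^{-(\ell+1)/2}\big).$$
The sum of $\mathbb E\mathcal V$ over all readings is at most $6R^5h$. Choose $c_1$ and then $c_3$ large. The expected number of hyperedges that fail to be good in some channel is then at most $mR^{-2}$.

**Decoding.** Fix a good $e$ and one of its readings $\varphi$. Start with $\nu_\ell=0$ above the highest nonempty stage. Going downward, set
$$\nu_\ell(\beta)=\varphi(Z_\ell(\beta))+\sum_{\beta'}\nu_{\ell+1}(\beta')\,\mathbf 1\big[|\nu_{\ell+1}(\beta')|>10^{-\ell}\big],$$
where $\beta'$ ranges over the one-letter extensions of $\beta$.

We claim that $\nu_\ell(\beta)$ is within $5\cdot10^{-\ell}$ of $\xi_j\varphi(u_j^\ell)$ if $\beta=\pi_\ell(j)$ for some $j\in I_\ell(e)$, and within $5\cdot10^{-\ell}$ of $0$ otherwise. Assume this at level $\ell+1$.

An extension that names no member of $I_\ell(e)$ has value at most $\theta_\ell+10^{-\ell}/2\le10^{-\ell}$ in absolute value, so it is discarded. At most one extension names a member $j$. It contributes $\xi_j\varphi(u_j^{\ell+1})$ with error at most $1.5\cdot10^{-\ell}$. The term $\varphi(Z_\ell(\beta))$ adds $\xi_j\varphi(w_j^\ell)$, if there is such a $j$, with error at most $10^{-\ell}$. This proves the claim.

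For each letter $\beta$, let $x_{e,\beta}=\xi_jy_j$ for the first $j\in J_e$ with $\pi_0(j)=\beta$, and let $x_{e,\beta}=0$ if there is none. These vectors are independent of the scheme. The reports $\zeta\nu_0(\beta)$ are separate. When $e$ is good in every channel, they are within $7\zeta$ of the readings of $x_{e,\beta}$, and $t_e=\psi(\max_\beta N_e(x_{e,\beta}))$.

Run the decoder of Lemma 1 for each $\beta$. Let $\hat t_e$ be $\psi$ of the largest output. By property 4,
$$\mathbb E\|t-\hat t\|_2^2\le49\zeta^2\,\mathbb E\sum_e\tau_e+mR^{-2}+mG\exp(-\Lambda).$$
The constant $c_3$ does not depend on $C_0$. For large $C_0$, the right side is at most $C\eta^2m$. ∎

### B.2 Proof of Theorem 2

We show that every reweighting satisfies
$$W\le C\sqrt{mnb}\,\log^8R.\tag{B.3}$$
If $m<nb\Lambda^{10}$, this follows from $W\le m$. So assume the opposite.

Given $s$, we have $\Pr[\max_jN_e(y_j)\le\theta]=\exp(-v_e/\theta^2)$. Hence $\mathbb E[t_e\mid s]=\phi(v_e)$, where
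$$\phi(v)=\int_1^2\big(1-\exp(-v/\theta^2)\big)\,d\theta.$$
On $[0,1]$ we have $\phi'\ge1/11$. The contraction principle [16] says that applying a $c$-Lipschitz function to each coordinate multiplies the expected supremum of a Rademacher sum by at most $c$. Apply it to $\phi^{-1}$, and for each $s$ choose a family that nearly maximizes $\sum_es_e\phi(v_e)$. This gives $W\le11\,\mathbb E\langle s,t\rangle+1$.

For any random vector $Y$, Pinsker's inequality and the independence of the $s_e$ give $\mathbb E\|\mathbb E[s\mid Y]\|_2^2\le2I(s;Y)$, where $I$ is mutual information. Therefore
$$\mathbb E\langle s,Y\rangle\le\sqrt{2I(s;Y)\,\mathbb E\|Y\|_2^2}.$$

Let $t^a$ be the estimate of Lemma B.3 with $\eta=2^{-a}$, for $1\le a\le A=\lfloor\log_2R\rfloor$. Put $t^0=0$. The scheme is independent of $s$, so $Y=t^a-t^{a-1}$ satisfies
$$I(s;Y)\le Cnb\Lambda^{13}4^a,\qquad\mathbb E\|Y\|_2^2\le C4^{-a}m.$$
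Summing over $a$ and bounding $t-t^A$ by Cauchy–Schwarz gives
$$\mathbb E\langle s,t\rangle\le CA\sqrt{mnb\Lambda^{13}}+Cm/R.$$
This proves (B.3).

Let $m_0=C_1nb\,\varepsilon^{-2}\log^{16}(r/\varepsilon)$. While the current number $m$ of hyperedges exceeds $m_0$, apply Lemma B.2 with
$$\delta(m)=C\sqrt{nb/m}\,\log^8(2rm/n).$$
For large $C_1$, the function $m^{1/4}\delta(m)$ decreases on $[m_0,\infty)$. The sizes fall geometrically, so the errors sum to at most $C\delta(m_0)$. Since $b\le r$, this is at most $\varepsilon/2$ when $C_1$ is large. The compounded error is then at most $\varepsilon$. ∎

### B.3 Proof of Corollary 4

Put $P(x)=Q(x)+\sigma\sum_ud_ux_u^2$. Define $P'$ and $F'$ using $Q'$, so that $|P'-P|\le\varepsilon P$. Optimality along the ray through $x'$ gives $(\Delta-d)^Tx'=P'(x')=2F'(x')$. Hence $F(x')\ge\frac{1-2\varepsilon}{1-\varepsilon}F'(x')$. For every $x\ge0$, we also have $F'(x')\ge F'(x/(1+\varepsilon))\ge F(x)/(1+\varepsilon)$. The two inequalities give the result. ∎

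## C Lower bounds

### C.1 Proof of Theorem 3(a)

If $\min\{b,\sqrt n\}$ is bounded, a path gives the claim. Otherwise, let $d$ be the largest multiple of $3$ with $128d\le\min\{b,\sqrt n\}$. Choose a prime $p\in[64d,128d]$.

**The cut-costs.** Let $U$ have $p$ elements. A random $d$-subset meets a fixed one in at least $d/3$ elements with probability at most $2^d(d/p)^{d/3}\le2^{-d}$. We can therefore choose $d$-subsets $A_I$, one for each $I\subseteq[d]$, with pairwise intersections of size at most $d/3$. For $i\in[d]$, define
$$\rho_i(S)=\min\Big\{|S|,\ d,\ \min_{I\not\ni i}\big(2d/3+|S\setminus A_I|\big)\Big\}.$$

This function is submodular. Each term has the form $c_A+|S\setminus A|$, with $A=\emptyset$, $A=U$ or $A=A_I$. For all $S,T$,
$$|S\setminus A|+|T\setminus A'|\ge|(S\cup T)\setminus(A\cup A')|+|(S\cap T)\setminus(A\cap A')|.$$
This proves the submodular inequality when the minimizing sets $A,A'$ are nested. Otherwise they are distinct sets $A_I$, and then $\rho_i(S)+\rho_i(T)\ge d+|S\cap T|$, which also suffices.

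Put $w_i(S)=(\rho_i(S)+\rho_i(U\setminus S)-d)/d$. This is a symmetric submodular cut-cost with $p\le b$ singleton roles. It satisfies $w_i(S)\le|S|/d$. Moreover, $w_i(A_I)=1$ if $i\in I$, and $w_i(A_I)=2/3$ otherwise.

**The hypergraph.** Choose $\lfloor d^2/100\rfloor$ lines in the affine plane $\mathbb F_p^2$. On each line, place $d$ hyperedges of weight $1$ with cut-costs $w_1,\dots,w_d$. Distinct lines share at most one node. So a set $A_I$ on any line satisfies
$$Q(1_{A_I})=|I|+\tfrac49(d-|I|)+\gamma,\qquad0\le\gamma\le d/100.$$

Consider a $1/10$-sparsifier. Taking $I=[d]$ shows that the total new weight on each line is at most $1.12d$. Hence the other lines contribute at most $0.012d$ to $Q'(1_{A_I})$.

Suppose some line retains only the hyperedges in a set $I$ with $|I|\le d/2$. Those hyperedges take the same values on $A_I$ and $A_{[d]}$. Therefore
$$0.9d\le Q'(1_{A_{[d]}})\le Q'(1_{A_I})+0.012d\le1.1\big(\tfrac{13}{18}+0.01\big)d+0.012d<0.82d,$$
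a contradiction.

So every line retains more than $d/2$ hyperedges, and the plane needs $\Omega(p^3)$. Taking $\lfloor n/p^2\rfloor$ disjoint copies gives $\Omega(np)$. ∎

### C.2 Proof of Theorem 3(b)

Use the cut-cost $w_e(S)=|S|$ for $S\ne e$, with $w_e(e)=0$. It is a concave function of $|S|$, hence submodular. Take a set $P$ of $k^3$ nodes and disjoint sets $U_1,\dots,U_k$ of $4k^2$ further nodes each. Include all $m=k^4$ hyperedges $\{u\}\cup U_i$ with $u\in P$, each of weight $1$. Here $n=5k^3$.

On the set $S=(P\setminus\{u\})\cup U_i$, the hyperedge $\{u\}\cup U_i$ has energy $16m$. Every other hyperedge has energy at most $1$. So all weights in a $1/2$-sparsifier are at most $1.5\cdot17/16<2$. If $\{u\}\cup U_i$ were omitted, then $Q'(1_S)\le2m<Q(1_S)/2$. Thus all $m=\Omega(n^{4/3})$ hyperedges are needed. ∎

## D Analysis of the sampling algorithm

We prove Theorem 5.

**Running time and size.** Suppose $w_e(S)=g_e(|S|)$. There is one role and there are no functionals $\ell_p$, because $N_e$ vanishes on constants. The proof of Lemma A.2 gives
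$$\lambda_{e,k}=2\sqrt{\vartheta_e}\,g_e\big(\min\{k,\lfloor|e|/2\rfloor\}\big)/k.$$
A scheme thus needs $O(\Lambda^2)$ calls to Lemma A.1, each on an input of size $O(\sum_e|e|)$.

Repeat each call $O(\Lambda)$ times, and add up those outputs whose total score obeys the stated bound. This costs a factor $O(\Lambda)$ in property 1 and makes the failure probability of a call at most $\exp(-\Lambda)$. In the analysis, we give a failed call the zero seminorm and include its probability in the failure probabilities below. The running time is $\tilde O(n+\sum_e|e|)$. Property 1 and Markov's inequality give the size bound with probability $0.99$.

**Covering numbers.** With probability $0.99$, every $\tau_e^*$ is at least a median of the random score $\tau_e$. Fix such values. On $K=\{x:Q(x)\le1\}$, define
$$\operatorname{dist}(x,y)=\max_e|N_e(x)-N_e(y)|/\sqrt{\tau_e^*}.$$

Fix $x\in K$ and draw $\Lambda$ fresh schemes. In every channel, run a single greedy stage as in Lemma B.3, with threshold and step size $\eta$. This gives separate reports with errors at most $\eta$, using at most $\|x\|^2/\eta^2$ steps. With probability at least $0.8$, all of the following hold:

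- The total number of steps is at most $C\Lambda^3/\eta^2$.
- Every $e$ has a scheme in which $\tau_e\le\tau_e^*$.
- All score computations and decoders succeed.

In that event, the list of steps determines every $N_e(x)$ within $\eta\sqrt{\tau_e^*}$. There are at most $\exp(C\Lambda^4/\eta^2)$ such lists, and only the empty list is possible when $\eta>C\Lambda^{3/2}$.

Take any finite subset of $K$ with pairwise distances above $2\eta$. Some choice of schemes succeeds for four fifths of its points, and those points have distinct lists. It follows that $K$ has diameter at most $C\Lambda^{3/2}$ and that its covering numbers satisfy $\log\mathcal N(\eta)\le C\Lambda^4/\eta^2$.

Since $0\in K$, the set $K$ lies in a ball of radius $C\Lambda^{3/2}$ for the seminorm $\max_eN_e/\sqrt{\tau_e^*}$. The volume bound therefore gives $\log\mathcal N(\eta)\le n\log(1+C\Lambda^{3/2}/\eta)$. Using this for $\eta<1/n$, we obtain
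$$\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta\le C\Lambda^3.$$

**Concentration.** We finish with the standard argument used in [13, 17]. Let $Z=\sup_{x\in K}|Q'(x)-Q(x)|$, and let $E'$ be the set of retained hyperedges with $p_e<1$. Symmetrization gives
$$\mathbb EZ\le2\,\mathbb E\sup_{x\in K}\Big|\sum_{e\in E'}s_eN_e(x)^2/p_e\Big|.$$
For a fixed sample and $x,y\in K$,
$$\sum_{e\in E'}\frac{(N_e(x)^2-N_e(y)^2)^2}{p_e^2}\le\frac{4(1+Z)}\Theta\operatorname{dist}(x,y)^2.$$
Dudley's entropy bound [16] now yields $\mathbb EZ\le C\Lambda^3\Theta^{-1/2}\sqrt{1+\mathbb EZ}$. With the constant in $\Theta$ large enough, $\mathbb EZ\le\varepsilon/100$. Markov's inequality completes the proof. ∎
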